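\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\US}{\mathsf{US}}
\newcommand{\AS}{\mathsf{AS}}

\title{Low-Bandwidth Matrix Multiplication over Rings:\\
Average-Sparse Matrices with Known Support\\ Below the Cube-Root Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gupta et al.\ (SIROCCO 2025) classified sparse matrix multiplication in the \emph{supported low-bandwidth model}. Here $n$ computers exchange one $O(\log n)$-bit message each per round, and the positions of the input entries and of the requested output entries are public. They gave fast algorithms under restrictions such as bounded degeneracy, but none for \emph{average-sparse} instances, where only the number of entries is bounded. For $O(n)$ entries, dividing the elementary products among the computers takes $\tO(n^{1/3})$ rounds. The exponent $1/3$ is optimal for algorithms of that kind, and the usual way of combining them with fast matrix multiplication would not lower it even if $\omega=2$.

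We give a deterministic algorithm that runs in $O(n^{0.317})$ rounds on \emph{every} known support with $O(n)$ evenly distributed entries. It works for polynomially bounded integers, for finite rings of polynomial size, and for the Boolean semiring, and it uses the recent bound $\omega(1,1/2,1)=2$. The main step merges indices, multiplies the smaller matrices, and subtracts the spurious products, all of which can be listed in advance. For lopsided shapes we use a multiplication scheme in which each entry of one matrix meets only few products.

For uniformly sparse supports with one computer per entry, the bound improves to $O(n^{4/15+\eps})$ rounds. Merging also saves arithmetic. In characteristic zero, after preprocessing the support, any instance with $m$ input and requested entries can be solved with $O(m^{4/3-\delta})$ operations for a small constant $\delta>0$. The Alon--Yuster--Zwick algorithm, which needs no preprocessing, currently uses $O(m^{1.385})$.
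\end{abstract}

\section{Introduction}

This paper is about the broadest notion of sparsity in the classification of Gupta, Korhonen, Studen\'y, Suomela and Vahidi~\cite{GKSSV}: matrices with few entries, placed arbitrarily. We show that when the positions are known, cancellation gives a polynomial saving in communication for this whole class.

\subsection{Setting and prior work}

A network of $n$ computers has to find prescribed entries of $X=AB$, where $A$ and $B$ are $n\times n$ matrices. In a round, a computer may send one $O(\log n)$-bit message and receive one. Local computation is free. The \emph{support} consists of the positions at which $A$ and $B$ may be nonzero and the requested positions of $X$. It is public, and only the values arrive at run time.

We use the notation of~\cite{GKSSV}. A pattern is in $\US(d)$ if each row and column has at most $d$ entries, and in $\AS(d)$ if it has at most $dn$ entries altogether. In the task $[\AS:\AS:\AS]$, all three patterns are in $\AS(d)$, and each computer is responsible for at most $d$ entries of each matrix.

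Uniformly sparse instances can be solved in $O(d^{3/2})$ rounds~\cite{GSV}, improving on~\cite{GHKSS,GKSSV}, and instances of bounded degeneracy in $O(d^2+\log n)$ rounds~\cite{GKSSV}. Average-sparse instances are difficult already for $d=1$, because they include dense $\sqrt n\times\sqrt n$ products. From this, \cite{GKSSV} derives a conditional polynomial lower bound and conjectures that $\Omega(n^{1/6})$ rounds are needed over semirings. It states no upper bound for the class.

The best upper bound we are aware of for small $d$ is $\tO(dn^{1/3})$, where $\tO$ hides polylogarithmic factors. It comes from a three-dimensional partition of the \emph{triangles}, the triples $(i,j,k)$ for which $A_{ij}B_{jk}$ contributes to a requested entry~\cite{KBS,CDKL}. For $d=1$, both standard approaches stop at this exponent.
\begin{enumerate}
\item \emph{Processing triangles individually.} Suppose that every message is an input entry or a partial sum of one output. In $T$ rounds a computer can then process only $O(T^{3/2})$ triangles~\cite{HK,ITT}. There may be $n^{3/2}$ triangles, so $T=\Omega(n^{1/3})$.
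\item \emph{Splitting by degree}, as in Alon, Yuster and Zwick~\cite{AYZ}. Triangles through indices of degree at most $\Delta$ cost about $\Delta$ rounds. The other indices span a dense product, which costs about $(n/\Delta)^2/n^{2/\omega}$ rounds by the method of~\cite{CKKLPS}. With $\omega\le9/4$~\cite{OpenAI} this balances at $n^{10/27}$. With $\omega=2$ it would balance at $n^{1/3}$.
\end{enumerate}

\begin{table}[t]
\centering
\caption{Rounds in the supported model. The first two rows hold for all semirings. The other rows hold for the domains listed in Section~\ref{ssec:c1}.}\label{tab:summary}
\medskip
\begin{tabular}{@{}lll@{}}
\toprule
Instances & Rounds & Reference\\
\midrule
$[\AS:\AS:\AS]$ & $\tO(dn^{1/3})$ & \cite{KBS,CDKL}\\
\quad $d=1$, triangles processed individually & $\Omega(n^{1/3})$ & \cite{HK,ITT}\\
\midrule
$[\AS:\AS:\AS]$ & $O(d^{1.317}n^{0.317})$ & Theorem~\ref{thm:main}\\
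uniformly sparse, one computer per entry & $O(n^{4/15+\eps})$ & Theorem~\ref{thm:uniform}\\
square sparse times thin dense, $dn$ entries each & $\tO(dn^{0.3})$ & Theorem~\ref{thm:spmm}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contribution 1: faster algorithm for average-sparse matrices}\label{ssec:c1}

Our main result, Theorem~\ref{thm:main}, solves $[\AS:\AS:\AS]$ in the supported model in
\[
O\bigl(d\,(dn)^{19/60+\eps}\bigr)
\]
rounds, for every fixed $\eps>0$. For constant $d$ this is $O(n^{0.317})$. It is polynomially better than $dn^{1/3}$ whenever $d\le n^{a}$ for a constant $a<1/19$.

All our distributed algorithms work over the following \emph{domains}: the integers, with inputs of magnitude $n^{O(1)}$; any finite ring or field with $n^{O(1)}$ elements; and the Boolean semiring. They use subtraction, and we make no claim for general semirings.

The algorithm has two ingredients.
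\begin{enumerate}
\item \emph{Merging indices.} We map the three index sets to smaller sets, of sizes $M_I,M_J,M_K$, and add up the entries that land in the same position. The product of the merged matrices contains all true triangles and some spurious ones. With $m$ entries per matrix and suitable degree bounds, only $O(m^3/(M_IM_JM_K))$ triangles are spurious, \emph{however many true triangles there are}. We subtract the spurious ones individually.

\item \emph{Keeping one matrix sparse.} Merging does not help if we want $n$ entries of a dense $n^{2/3}\times n^{1/3}$ by $n^{1/3}\times n^{2/3}$ product. This instance has $n^{4/3}$ triangles, and the full product has $n^{4/3}$ entries. For such shapes we use a block multiplication scheme in which every output block depends on few block products. We then communicate only the requested positions of these products.
\end{enumerate}

\subsection{Contribution 2: special supports and arithmetic cost}

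Each ingredient gives a stronger bound on a natural subclass; see Table~\ref{tab:summary}. Merging solves uniformly sparse $N\times N$ instances of degree $\Delta$, on $n\ge N\Delta$ computers, in $O(n^{4/15+\eps})$ rounds. The second ingredient multiplies a square sparse matrix by a thin dense matrix, with at most $dn$ entries each, in $\tO(dn^{0.3})$ rounds. The latter holds for all $1\le d\le n$ and does not rely on any bound on $\omega$.

Merging is also useful on a single computer. Over a field of characteristic zero, after preprocessing the support, $O(m^{4/3-\delta})$ arithmetic operations suffice for any instance with $m$ entries per matrix, where $\delta=10^{-6}$ (Theorem~\ref{thm:arith}). For uniformly sparse instances with $m=N\Delta$, the exponent is $3\omega/(\omega+3)\le9/7$, up to any $\eps>0$. The exponent of~\cite{AYZ}, without preprocessing, is $2\omega/(\omega+1)$. It is currently bounded by $18/13$ and cannot go below $4/3$.

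\subsection{Key conceptual message: the support lets us change the triangles}

The algorithms of~\cite{GHKSS,GKSSV,GSV} use the support to search for clusters among the given triangles, and they process the leftover triangles one at a time. We use the support to predict the error of a deliberately incorrect computation. The triangles that we process one at a time do not occur in the instance at all. Their number is governed by the random merging, so it is about the number of triangles in a \emph{random} instance of the merged shape. As a result, we never need to understand how the true triangles are arranged.

\subsection{Related work and applications}

Hashing, applying a fast dense algorithm, and subtracting precomputed false positives is the method of Kasliwal, Polak and Sharma~\cite{KPS} for 3SUM in preprocessed universes. Section~\ref{sec:merge} carries this idea over to triangles, where degrees and unequal shapes have to be controlled. Chan, Vassilevska Williams and Xu~\cite{CVX} study Exact Triangle in preprocessed universes by other means. Hashing is also standard when the \emph{entire} product is sparse~\cite{Pagh,ABFK}. In our problem the product may be dense, and the entries that were not requested cause much of the difficulty.

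The identity in Section~\ref{sec:local} is Sch\"onhage's~\cite{Sch}. Reading selected outputs off its tensor powers is the idea of the algorithm presented by Alman and Vassilevska Williams~\cite{AV}; see also~\cite{KL,ANV}. Those algorithms save time when several requests need the same scalar product. We save communication as soon as several requests need the same pair of \emph{blocks}, even at different positions.

Running a bilinear scheme with one block product per computer follows~\cite{CKKLPS,LeGall}; see~\cite{GSVrect} for dense rectangular products in the low-bandwidth model. Our Lemma~\ref{lem:circuit} plays the role of the few-triangles lemma~\cite[Lemma~3.1]{GKSSV}.

As an application, fix any graph with $O(n)$ edges, spread evenly over $n$ computers. When a subgraph is revealed, the number of its triangles through each edge can be found in $O(n^{0.317})$ rounds.

\subsection{Open questions for future work}

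The exponent $19/60$ is determined by lopsided shapes, while uniformly sparse instances admit $4/15$. Can the general case reach $4/15$? Neither bound decides the $\Omega(n^{1/6})$ conjecture of~\cite{GKSSV}.

Our algorithm needs the support in order to list the spurious triangles. It leaves open whether $n^{1/3}$ can be beaten for all average-sparse instances without this knowledge. It also leaves open whether $dn^{1/3}$ can be beaten for all $d$.

\section{Preliminaries}

We write $[N]=\{1,\dots,N\}$ and assume that $n$ is sufficiently large. Anything that depends only on the support is \emph{public}: all computers can compute it without communication.

\subsection{Supported model and instances}

An \emph{instance} has disjoint index sets $I,J,K$ and supports $\hat A\subseteq I\times J$, $\hat B\subseteq J\times K$ and $\hat X\subseteq I\times K$. Given $A$ and $B$ that vanish outside their supports, we must compute $X_{ik}=\sum_jA_{ij}B_{jk}$ for all $(i,k)\in\hat X$. The instance has \emph{size at most $m$} if each support has at most $m$ positions. The \emph{degree} of an index is the number of positions, in the two supports involving its index set, that contain it. In the distributed setting $n\le m\le n^{O(1)}$, the index sets have size $n^{O(1)}$, and each computer is responsible for $O(m/n)$ positions according to a public assignment.

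It suffices to give algorithms for integers of magnitude $n^{O(1)}$. A Boolean product is read off the integer product of the $0/1$ matrices. For a finite ring $S$, choose additive generators $e_1,\dots,e_t$ with $t\le\log_2|S|$. Write $A=\sum_aA^{(a)}e_a$ and $B=\sum_bB^{(b)}e_b$, where the integer matrices have the original supports and entries in $[0,|S|)$. Then
\[
AB=\sum_{a,b}\bigl(A^{(a)}B^{(b)}\bigr)\,e_ae_b,
\]
so $O(\log^2 n)$ integer instances are enough when $|S|\le n^{O(1)}$.

\subsection{Evaluating circuits}

Our \emph{circuits} have weighted sum gates of arbitrary fan-in and product gates of fan-in two. Fan-out is arbitrary.

\begin{lemma}\label{lem:circuit}
Let $1\le\kappa\le n^{O(1)}$. Consider a public circuit with $\tO(\kappa n)$ wires and depth $O(\log n)$, whose weights and values are $O(\log n)$-bit integers. If each computer holds $\tO(\kappa)$ inputs and has to learn $\tO(\kappa)$ outputs, the circuit can be evaluated in $\tO(\kappa)$ rounds.
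\end{lemma}
\begin{proof}
A public set of messages in which each computer sends and receives at most $t$ messages can be delivered in $t$ rounds, by edge coloring the bipartite multigraph of senders and receivers.

Replace large fan-ins and fan-outs by balanced binary trees. This gives $\tO(\kappa n)$ gates of fan-in and fan-out at most two, in depth $O(\log^2n)$. Subdivide wires by identity gates so that each wire joins consecutive layers, with the inputs in the first layer and the outputs in the last. Every layer has $\tO(\kappa n)$ gates. Place the inputs and outputs as prescribed, and spread every other layer evenly over the computers. Passing from one layer to the next takes $\tO(\kappa)$ rounds.
\end{proof}

Call an integer matrix \emph{cheap} if both it and its transpose can be applied to vectors of $O(\log n)$-bit integers by circuits with $\tO(n)$ wires, depth $O(\log n)$, and $O(\log n)$-bit weights and values.

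\begin{lemma}\label{lem:cheap}
Fix $r\ge2$ and a finite family of integer matrices, each with $r$ rows and at most $r$ columns. If $r^L\le n$, every Kronecker product of $L$ members of the family is cheap. It remains cheap when multiplied on the right by a $0/1$ matrix with at most $n$ columns and at most one $1$ in each row.
\end{lemma}
\begin{proof}
Apply the factors, or their transposes, one at a time; this is Yates's algorithm. Each of the $L=O(\log n)$ steps has $O(r^L)$ wires and increases magnitudes by a constant factor. The $0/1$ matrix adds one layer with at most $r^L$ wires.
\end{proof}

\subsection{Multiplication schemes}

A \emph{scheme} of \emph{shape} $(g_I,g_J,g_K)$ and \emph{rank} $r$ consists of a positive integer $Z$ and integer matrices $\alpha,\beta,\gamma$ with $r$ rows. Their columns are indexed by $[g_I]\times[g_J]$, $[g_J]\times[g_K]$ and $[g_I]\times[g_K]$, respectively, and
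\[
\sum_{s=1}^r\alpha_{s,ij}\,\beta_{s,j'k}\,\gamma_{s,i'k'}=
\begin{cases}Z&\text{if }(i,j,k)=(i',j',k'),\\0&\text{otherwise.}\end{cases}
\]
The definition is symmetric, so we may permute the roles of $I,J,K$ in a scheme. The Kronecker product of two schemes is a scheme, and shapes and ranks multiply. If $A$ and $B$ are cut into equal-sized blocks $A[i,j]$ and $B[j,k]$ according to the shape, then
\begin{equation}\label{eq:blocks}
Z\cdot X[i,k]=\sum_s\gamma_{s,ik}\,\Phi_s\Psi_s,
\qquad
\Phi_s=\sum_{i,j}\alpha_{s,ij}A[i,j],
\qquad
\Psi_s=\sum_{j,k}\beta_{s,jk}B[j,k].
\end{equation}
A scheme is \emph{admissible} if its rank is at most $n$, $Z\le n^{O(1)}$, and $\alpha,\beta,\gamma$ are cheap. When we apply a scheme to an instance, we pad with zeros and write
\[
b_I=\lceil |I|/g_I\rceil,\qquad b_J=\lceil |J|/g_J\rceil,\qquad b_K=\lceil |K|/g_K\rceil
\]
for the sides of the blocks.

\begin{lemma}\label{lem:dense}
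With an admissible scheme, an instance of size at most $m$ can be solved in $\tO(m/n+b_Ib_J+b_Jb_K+b_Ib_K)$ rounds.
\end{lemma}
\begin{proof}
Use one copy of the circuit for $\alpha$ for each of the $b_Ib_J$ positions in a block. By Lemma~\ref{lem:circuit}, this delivers $\Phi_s$ to computer $s$, for all $s$. Deliver $\Psi_s$ in the same way. Computer $s$ multiplies its two blocks. Then $b_Ib_K$ copies of the circuit for $\gamma^{\mathsf T}$ evaluate~\eqref{eq:blocks}. Only the requested entries are delivered, and their holders divide by $Z$.
\end{proof}

Let $\omega(x,y,z)$ be the exponent of multiplying $N^x\times N^y$ by $N^y\times N^z$ matrices over $\mathbb Q$, and let $\omega=\omega(1,1,1)$. Defining it through the rank of schemes or through arithmetic operations gives the same value. It is symmetric, monotone, homogeneous and subadditive, hence convex, and it is at most $x+y+z$~\cite{LR,BCS}. The following bound builds on~\cite{OpenAI}; see~\cite{ABZ}, and~\cite[Eq.~(1.1)]{ANV} for this formulation and further references.

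\begin{theorem}[\cite{OpenAI,ABZ}]\label{thm:omega}
In characteristic zero, $\omega(1,s,1)\le1+s+1/(4s)$ for all $s\ge1/2$. In particular, $\omega(1,1/2,1)=2$ and $\omega\le9/4$.
\end{theorem}

\begin{lemma}\label{lem:schemes}
Fix $\eps>0$. There are admissible schemes of the following shapes, with all hidden constants depending only on $\eps$:
\begin{enumerate}
\item[(a)] $\bigl(\Omega(n^{u-\eps}),\Omega(n^{v-\eps}),\Omega(n^{w-\eps})\bigr)$, for any $u,v,w\le1/2$ with $u+v+w=5/4$;
\item[(b)] $(g,g,g)$ with $g=\Omega(n^{1/\omega-\eps})$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), Theorem~\ref{thm:omega} gives a constant $g\ge2$ and a scheme of shape $(g^2,g,g^2)$ whose rank $r$ satisfies $g^4\le r\le g^{4+\eps}$. Let $L=\lfloor\log_rn\rfloor$. The numbers $2-4u$, $2-4v$ and $2-4w$ are nonnegative and sum to $1$. Take the Kronecker product of $\lfloor(2-4u)L\rfloor$ copies of the scheme with short side $I$, $\lfloor(2-4v)L\rfloor$ copies with short side $J$, and $\lfloor(2-4w)L\rfloor$ copies with short side $K$. It is admissible by Lemma~\ref{lem:cheap}. Its first side is at least $g^{4uL-5}=\Omega(n^{u-\eps})$, and likewise for the other sides.

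For (b), fix a scheme of shape $(g_0,g_0,g_0)$ and rank $r$ with $g_0^2\le r\le g_0^{\omega+\eps}$, and take its $\lfloor\log_rn\rfloor$-th Kronecker power.
\end{proof}

\section{Handling many triangles by merging indices}\label{sec:merge}

In this section we shrink an arbitrary instance until the product of its three dimensions is small. The cost is a correction with few terms.

\subsection{Spurious triangles}

Let $h$ map $I$ to $[M_I]$, $J$ to $[M_J]$ and $K$ to $[M_K]$. The \emph{merged instance} has matrices
\[
A'_{pq}=\sum_{h(i)=p,\ h(j)=q}A_{ij},
\qquad
B'_{qr}=\sum_{h(j)=q,\ h(k)=r}B_{jk},
\]
and its supports are the images of $\hat A,\hat B,\hat X$. Merging does not increase the size. Consider a triple of positions
\[
\bigl((i,j),\ (j',k),\ (i',k')\bigr)\in\hat A\times\hat B\times\hat X.
\]
It is a \emph{spurious triangle} if $h(i)=h(i')$, $h(j)=h(j')$ and $h(k)=h(k')$, but $(i,j,k)\ne(i',j',k')$. Expanding $A'B'$ shows that, for every $(i',k')\in\hat X$,
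\begin{equation}\label{eq:correct}
X_{i'k'}=(A'B')_{h(i')h(k')}-\sum A_{ij}B_{j'k},
\end{equation}
where the sum is over the spurious triangles whose third position is $(i',k')$.

\begin{lemma}\label{lem:merge}
Consider an instance of size at most $m$, and positive integers $M_I,M_J,M_K$. Suppose that the degrees in $I$, $J$ and $K$ are at most $m/M_I$, $m/M_J$ and $m/M_K$, respectively. Then some map $h$ creates at most $7m^3/(M_IM_JM_K)$ spurious triangles.
\end{lemma}
\begin{proof}
Choose all values of $h$ independently and uniformly. For a triple of positions, let $S\subseteq\{I,J,K\}$ record which of the equalities $i=i'$, $j=j'$ and $k=k'$ hold. If all three hold, the triple is never spurious. Otherwise it is spurious with probability $\prod_{V\notin S}1/M_V$.

For each proper subset $S$, we claim that at most $m^3\prod_{V\in S}1/M_V$ triples have this value of $S$. This is clear for $S=\emptyset$. If $S=\{J\}$, there are at most $m^2$ choices of the positions in $\hat B$ and $\hat X$. The position in $\hat A$ then lies in a prescribed column, which leaves at most $m/M_J$ choices. If $S=\{J,K\}$, first choose the position in $\hat B$. This prescribes the columns of the other two positions, so the count is at most $m\cdot(m/M_J)\cdot(m/M_K)$. The remaining cases are symmetric.

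Each of the seven proper subsets therefore contributes at most $m^3/(M_IM_JM_K)$ to the expected number of spurious triangles. Some map does at least as well as the expectation.
\end{proof}

We always take the lexicographically first such map. Both $h$ and the list of spurious triangles are then public, and our algorithms are deterministic.

\subsection{Normal form}

Let $0<c\le1/2$. An instance of size at most $m$ is \emph{$c$-normal} if there are real numbers $x,y,z$, called its \emph{profile}, with
\[
|I|\le4m^x,\quad |J|\le4m^y,\quad |K|\le4m^z,
\qquad
x,y,z\le1-c,
\qquad
x+y+z=2-c.
\]
In a profile, any two coordinates sum to at least $1$, and each coordinate is at least $c$.

\begin{lemma}\label{lem:normal}
Every instance of size at most $m$ reduces to $O(\log^3m)$ instances of size at most $m$ that are $c$-normal. One circuit computes their inputs. A second circuit computes the requested entries from their outputs and the original inputs. Both circuits depend only on the support, and they have constant depth, weights $\pm1$, and $O(m^{1+c}\log^3m)$ wires.
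\end{lemma}
\begin{proof}
Discard the indices of degree zero. Split each of $I,J,K$ into classes in which the degrees lie in $(D/2,D]$, for $D=1,2,4,\dotsc$. The degrees in an index set sum to at most $2m$, so such a class has at most $4m/D$ indices. Each triple of classes induces a subinstance, and every requested entry is the sum of its values in the subinstances that contain it.

Fix a subinstance, with degree bounds $D_I,D_J,D_K$. If one of these is at most $m^c$, there are at most $m^{1+c}$ triangles. For example, each $(i,j)\in\hat A$ extends to at most $D_I$ triangles. In this case the second circuit computes the subinstance directly.

Otherwise write $m/D_I=m^{x_0}$, $m/D_J=m^{y_0}$ and $m/D_K=m^{z_0}$, so that $x_0,y_0,z_0<1-c$. If $x_0+y_0+z_0\le2-c$, increase these numbers, keeping each at most $1-c$, until their sum is $2-c$. This is possible because $c\le1/2$, and it shows that the subinstance is already $c$-normal.

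If $x_0+y_0+z_0>2-c$, decrease the numbers to $x,y,z$ with sum $2-c$. Apply Lemma~\ref{lem:merge} with $M_I=\lfloor m^x\rfloor$, $M_J=\lfloor m^y\rfloor$ and $M_K=\lfloor m^z\rfloor$. Its assumption holds since $D_I=m^{1-x_0}\le m/M_I$, and similarly for $J$ and $K$. The merged instance is $c$-normal, and there are at most $56m^{1+c}$ spurious triangles. The first circuit forms $A'$ and $B'$, and the second evaluates~\eqref{eq:correct}.
\end{proof}

\section{Handling one sparse matrix fast}\label{sec:local}

Lemma~\ref{lem:dense} pays for all three matrices as if they were dense. When one index set is short, the matrix between the two long sets is too large for this. We now avoid that cost.

\subsection{Running a scheme with small locality}

A scheme has \emph{locality $q$ on $X$} if each column of $\gamma$ has at most $q$ nonzero entries. Locality on $A$ and on $B$ is defined through $\alpha$ and $\beta$.

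\begin{lemma}\label{lem:local}
With an admissible scheme of locality $q$ on $X$, an instance of size at most $m$ can be solved in $\tO(qm/n+b_Ib_J+b_Jb_K)$ rounds. Likewise, with locality $q$ on $A$ or on $B$, the term for the blocks of that matrix in Lemma~\ref{lem:dense} can be replaced by $qm/n$.
\end{lemma}
\begin{proof}
Suppose first that the locality is on $X$. By~\eqref{eq:blocks}, a requested entry needs one position from each of at most $q$ products $\Phi_s\Psi_s$. Call each such need a \emph{job} of $s$. There are at most $qm$ jobs. Split the jobs of each $s$ into batches of size $\lceil qm/n\rceil$ and at most one smaller batch. There are at most $n$ full batches and at most $n$ smaller ones, so we can give at most two batches to each computer.

A computer with a batch of $s$ receives $\Phi_s$ and $\Psi_s$. This uses the circuits from Lemma~\ref{lem:dense} and $O(n(b_Ib_J+b_Jb_K))$ further wires for the copies. The computer finds the entries of $\Phi_s\Psi_s$ that its batch asks for. One layer with at most $qm$ wires then forms the sums in~\eqref{eq:blocks}, and the holders divide by $Z$. Lemma~\ref{lem:circuit} gives the bound.

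Now suppose that the locality is on $A$. Each entry of $A$ contributes to one position in each of at most $q$ blocks $\Phi_s$. Let these contributions be the jobs, and form batches as before. A computer with a batch of $s$ receives the values of its contributions and the block $\Psi_s$. It multiplies the part of $\Phi_s$ formed by its contributions with $\Psi_s$. Summing the results over the batches of $s$ gives $\Phi_s\Psi_s$, using $O(nb_Ib_K)$ wires in total. We finish as in Lemma~\ref{lem:dense}. The case of $B$ is symmetric.
\end{proof}

The lemma makes no assumption on how the entries of the sparse matrix are spread among the blocks.

\subsection{A scheme with small locality}

\begin{lemma}\label{lem:gadget}
Let $h_I,h_J,h_K\ge0$ and $h_I+h_J+h_K\le0.146$. There is an admissible scheme with
\[
g_I\ge n^{0.348+h_I},\qquad g_J\ge n^{0.279+h_J},\qquad g_K\ge n^{0.348+h_K}
\]
and locality $n^{0.3+h_J}$ on $X$. The hidden constants do not depend on $h_I,h_J,h_K$.
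\end{lemma}

For comparison, the schoolbook scheme of rank $n$ has $g_Ig_Jg_K=n$ and locality $g_J$. Here $g_Ig_Jg_K$ reaches $n^{1.121}$, and the locality exceeds $g_J$ by a factor of at most $n^{0.021}$.

\begin{proof}
\emph{The identity.} Take variables $x_a,y_a$ for $a\in[8]$, and $p_t,q_t$ for $t\in[7]^2$. Extend $p$ and $q$ to $8\times8$ arrays of linear forms by
\[
p_{8b}=-\sum_{a\le7}p_{ab}\quad(b\le7),\qquad
q_{a8}=-\sum_{b\le7}q_{ab}\quad(a\le7),\qquad
p_{a8}=q_{8b}=0\quad(a,b\le8).
\]
Every column of $p$ and every row of $q$ sums to zero. Let $\Sigma=[8]^2\cup\{*\}$, a set with $65$ elements, and define
\[
\phi_{ab}=x_a+p_{ab},\qquad \psi_{ab}=y_b+q_{ab},\qquad
\phi_*=-\sum_ax_a,\qquad \psi_*=\sum_by_b.
\]
In $\sum_\sigma\phi_\sigma\psi_\sigma$, the terms $x_ay_b$ cancel against $\phi_*\psi_*$, and the mixed terms vanish because of the zero sums. What remains is Sch\"onhage's identity~\cite{Sch}:
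\begin{equation}\label{eq:sch}
\sum_{\sigma\in\Sigma}\phi_\sigma\psi_\sigma=\sum_{t\in[7]^2}p_tq_t.
\end{equation}
We write $\phi_\sigma(\xi)$ and $\psi_\sigma(\zeta)$ for the coefficients of the variables $\xi$ and $\zeta$ in these forms.

\emph{Many products at once.} This step follows~\cite{AV}. Fix integers $0\le\ell\le L$. For each $Q\subseteq[L]$ with $|Q|=\ell$, let $U^Q$ be a matrix with rows $a\in[8]^{[L]\setminus Q}$ and columns $t\in([7]^2)^Q$. Let $V^Q$ be a matrix with rows $t\in([7]^2)^Q$ and columns $b\in[8]^{[L]\setminus Q}$.

Name the entry $U^Q_{at}$ by the word $\xi$ of length $L$ with $\xi_f=p_{t_f}$ for $f\in Q$ and $\xi_f=x_{a_f}$ for $f\notin Q$. Name $V^Q_{tb}$ by the analogous word $\zeta$ in the letters $q$ and $y$. Distinct entries have distinct names, so we may write them as $U_\xi$ and $V_\zeta$. For $s\in\Sigma^L$ put
\[
\Phi_s=\sum_\xi U_\xi\prod_{f=1}^L\phi_{s_f}(\xi_f),
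\qquad
\Psi_s=\sum_\zeta V_\zeta\prod_{f=1}^L\psi_{s_f}(\zeta_f),
\]
where the sums range over the entries of the matrices for all $Q$. We claim that
\begin{equation}\label{eq:cube}
(U^QV^Q)_{ab}=\sum_{\substack{s\in\Sigma^L\\ s_f=(a_f,b_f)\text{ for all }f\notin Q}}\Phi_s\Psi_s.
\end{equation}
The coefficient of $U_\xi V_\zeta$ on the right is
\[
\prod_{f\in Q}\Bigl(\sum_{\sigma\in\Sigma}\phi_\sigma(\xi_f)\psi_\sigma(\zeta_f)\Bigr)
\cdot\prod_{f\notin Q}\phi_{a_fb_f}(\xi_f)\,\psi_{a_fb_f}(\zeta_f).
\]
By~\eqref{eq:sch}, the first product is $1$ if there is a $t$ with $(\xi_f,\zeta_f)=(p_{t_f},q_{t_f})$ for all $f\in Q$, and otherwise it is $0$. Suppose that it is $1$. The word $\xi$ has exactly $\ell$ letters $p$, and $\zeta$ has exactly $\ell$ letters $q$, so outside $Q$ they contain only letters $x$ and $y$. The second product is therefore $1$ if $(\xi_f,\zeta_f)=(x_{a_f},y_{b_f})$ for all $f\notin Q$, and otherwise it is $0$. The surviving terms are exactly the $U^Q_{at}V^Q_{tb}$, which proves~\eqref{eq:cube}.

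Thus $65^L$ multiplications compute $\binom L\ell$ independent products of shape $(8^{L-\ell},49^\ell,8^{L-\ell})$, and each output is a sum of $65^\ell$ of them.

\emph{One large product.} Let $H_I,H_J,H_K$ be positive integers with $H_IH_JH_K\le\binom L\ell$. Schoolbook block multiplication splits a product of shape
\[
(H_I8^{L-\ell},\ H_J49^\ell,\ H_K8^{L-\ell})
\]
into $H_IH_JH_K$ products of the smaller shape. Give each of them its own set $Q$, and set the unused matrices to zero. We obtain a scheme with $Z=1$, rank $65^L$, and locality $H_J65^\ell$ on $X$.

Its matrix $\alpha$ is the $L$-th Kronecker power of the $65\times57$ matrix $(\phi_\sigma(\xi))$, multiplied by the $0/1$ matrix that assigns at most one input entry to each word. The matrix $\beta$ has the same form. So does $\gamma$: by~\eqref{eq:cube}, its base matrix is the $65\times65$ matrix whose columns are the unit vectors of the elements of $[8]^2$ and the all-ones vector. By Lemma~\ref{lem:cheap}, the scheme is admissible if $65^L\le n$.

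\emph{Parameters.} Let $\tau=\lfloor(\log_{65}n)/10\rfloor$, $L=10\tau$ and $\ell=3\tau$. Then $65^L\le n$, $65^L=\Theta(n)$ and $65^\ell\le n^{0.3}$. We have
\[
\log_{65}8^7>3.486,\qquad
\log_{65}49^3>2.796,\qquad
\log_{65}\frac{10^{10}}{3^3\,7^7}>1.463,
\]
and $\binom{10\tau}{3\tau}\ge\bigl(10^{10}/(3^37^7)\bigr)^\tau/(10\tau+1)$. For large $n$ it follows that
\[
8^{L-\ell}\ge2n^{0.348},\qquad 49^\ell\ge2n^{0.279},\qquad \binom L\ell\ge n^{0.146}.
\]
Choosing $H_I=\lfloor n^{h_I}\rfloor$, $H_J=\lfloor n^{h_J}\rfloor$ and $H_K=\lfloor n^{h_K}\rfloor$ completes the proof.
\end{proof}

\section{Algorithm for \texorpdfstring{$[\AS:\AS:\AS]$}{[AS:AS:AS]}}

\begin{theorem}\label{thm:main}
Fix $\eps>0$. In the supported low-bandwidth model, $[\AS:\AS:\AS]$ with $1\le d\le n$ can be solved deterministically in $O(d\,(dn)^{19/60+\eps})$ rounds. This holds for integer inputs of magnitude $n^{O(1)}$, for finite rings with $n^{O(1)}$ elements, and for the Boolean semiring. In particular, $O(n^{0.317})$ rounds suffice for constant $d$.
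\end{theorem}

We first treat integer instances of size at most $n$. Apply Lemma~\ref{lem:normal} with $m=n$ and $c=19/60$. By Lemma~\ref{lem:circuit}, its two circuits take $\tO(n^{19/60})$ rounds, and the inputs of the new instances can be delivered evenly. These inputs still have magnitude $n^{O(1)}$. It remains to solve an instance of size at most $n$ whose profile satisfies
\begin{equation}\label{eq:profile}
\frac{19}{60}\le x,y,z\le\frac{41}{60},\qquad x+y+z=\frac{101}{60}.
\end{equation}

\subsection{Part 1: no short side}

\begin{lemma}\label{lem:part1}
If~\eqref{eq:profile} holds and $\min\{x,y,z\}\ge22/60$, the instance can be solved in $O(n^{19/60+\eps})$ rounds, for every fixed $\eps>0$.
\end{lemma}
\begin{proof}
Let $u=\min\{30/60,\,x-7/60\}$, and define $v$ and $w$ from $y$ and $z$ in the same way. We check that $u+v+w\ge75/60$.
\begin{itemize}
\item If none of the three equals $30/60$, the sum is $(101-21)/60=80/60$.
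\item If exactly one does, the other two coordinates of the profile sum to at least $1$. Hence the sum is at least $(30+60-14)/60=76/60$.
\item If at least two do, the sum is at least $(30+30+15)/60=75/60$.
\end{itemize}
Decrease $u,v,w$ until their sum is exactly $5/4$, and take the scheme of Lemma~\ref{lem:schemes}(a) with $\eps/3$ in place of $\eps$.

The numbers $x-u$, $y-v$ and $z-w$ are each at least $7/60$, and they sum to $26/60$. Any two of them therefore sum to at most $19/60$. Since $b_I=O(n^{x-u+\eps/3})$, and similarly for $J$ and $K$, every block has $O(n^{19/60+2\eps/3})$ entries. Lemma~\ref{lem:dense} gives the claim.
\end{proof}

\subsection{Part 2: one short side}

\begin{lemma}\label{lem:part2}
If~\eqref{eq:profile} holds and $\min\{x,y,z\}<22/60$, the instance can be solved in $\tO(n^{19/60})$ rounds.
\end{lemma}
\begin{proof}
Schemes can be permuted, and Lemma~\ref{lem:local} allows locality on any of the three matrices. We may thus assume that $y<22/60$. Put
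\[
h_I=x+y-\tfrac13-0.627,\qquad h_J=\tfrac1{60},\qquad h_K=y+z-\tfrac13-0.627.
\]
These numbers are positive because $x+y\ge1$ and $y+z\ge1$. Their sum is
\[
\frac{101}{60}+y-\frac23+\frac1{60}-1.254\ \le\ \frac{84}{60}-1.254\ =\ 0.146.
\]
Take the scheme of Lemma~\ref{lem:gadget}. It has locality $n^{0.3+1/60}=n^{19/60}$ on $X$.

Let $\theta=y-0.279-h_J$, so that $0.021\le\theta\le0.071$. By the choice of $h_I$ and $h_K$,
\[
x-0.348-h_I=z-0.348-h_K=\frac{19}{60}-\theta>0.
\]
Hence $b_J=O(n^\theta)$ and $b_I,b_K=O(n^{19/60-\theta})$. All three terms in Lemma~\ref{lem:local} are $O(n^{19/60})$.
\end{proof}

\subsection{Wrap up}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The bounds in Lemmas~\ref{lem:part1} and~\ref{lem:part2} are uniform over all profiles. Solve the $O(\log^3n)$ normal instances one after another. For a finite ring, do this for each of the $O(\log^2n)$ integer instances. Decreasing $\eps$ absorbs the logarithmic factors, which proves the case $d=1$.

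For general $d$, let each computer simulate $d$ virtual computers, each responsible for at most one entry of each matrix. We now have $dn$ computers and an instance of size at most $dn$, so $O((dn)^{19/60+\eps})$ virtual rounds suffice. In a virtual round, each real computer sends and receives at most $d$ messages in a public pattern. This takes $O(d)$ real rounds.
\end{proof}

\section{Further algorithms}

\subsection{Uniformly sparse matrices with one computer per entry}

\begin{theorem}\label{thm:uniform}
Fix $\eps>0$. Suppose that $|I|=|J|=|K|=N$, that all three supports have at most $\Delta$ positions in each row and column, and that $N\Delta\le n$. Over the domains of Theorem~\ref{thm:main}, in the supported model with $O(1)$ positions per computer, the instance can be solved in $O(n^{4/5-6/(5\omega)+\eps})$ rounds. In particular, $O(n^{4/15+\eps})$ rounds suffice.
\end{theorem}
\begin{proof}
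Let $M=\lfloor n^{2/5+2/(5\omega)}\rfloor$. If $N>M$, every degree is at most $2\Delta\le2n/M$. Lemma~\ref{lem:merge}, with $m=2n$, then merges each index set to size $M$ with $O(n^3/M^3)$ spurious triangles. By Lemma~\ref{lem:circuit}, merging and correcting take $\tO(n^2/M^3)$ rounds. If $N\le M$, we skip this step.

Now apply Lemma~\ref{lem:dense} with the scheme of Lemma~\ref{lem:schemes}(b), using $\eps/3$ in place of $\eps$. As $M\ge n^{1/\omega}$, this takes $\tO(M^2/n^{2/\omega-2\eps/3})$ rounds. Both $n^2/M^3$ and $M^2/n^{2/\omega}$ are $\Theta(n^{4/5-6/(5\omega)})$. The last claim follows from $\omega\le9/4$.
\end{proof}

\subsection{A sparse matrix and two thin dense matrices}

The next theorem covers a sparse matrix times a thin dense matrix. It also covers selected entries of a product of two thin dense matrices.

\begin{theorem}\label{thm:spmm}
Let $1\le d\le n$. Suppose that two index sets have size $N$ and the third has size $D\le N$, where $ND\le dn$, and that the support between the first two has at most $dn$ positions. Over the domains of Theorem~\ref{thm:main}, in the supported model with $O(d)$ positions per computer, the instance can be solved in $\tO(dn^{0.3})$ rounds.
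\end{theorem}
\begin{proof}
As in Lemma~\ref{lem:part2}, we may assume that $|J|=D$. If $D\le n^{0.3}$, there are at most $dn^{1.3}$ triangles, and Lemma~\ref{lem:circuit} applies directly.

Otherwise pad $I$ and $K$ to size $N'=\lceil dn/D\rceil$. Since $D^2\le dn$, we have $N'\ge\sqrt n$. Use Lemma~\ref{lem:gadget} with $h_I=h_K=0.073$ and $h_J=0$. Then $b_I,b_K=O(N'/n^{0.421})$ and $b_J=O(D/n^{0.279})$, and the locality is $n^{0.3}$. All three terms in Lemma~\ref{lem:local} are $O(dn^{0.3})$.
\end{proof}

\subsection{Arithmetic cost with a known support}

Lemma~\ref{lem:normal} with $c=1/3$ already gives $O(m^{4/3+\eps})$ arithmetic operations. Indeed, every profile is then a convex combination of the three permutations of $(2/3,1/3,2/3)$, and $\omega(2/3,1/3,2/3)=4/3$. To go below $4/3$ near these three points, we use the following result.

\begin{theorem}[{Alman, Nogler and Vassilevska Williams~\cite[Corollaries~1.2 and~7.8]{ANV}}]\label{thm:anv}
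Let $D\le\sqrt N$. Over a field of characteristic zero, $O(N^{1.9997334})$ operations suffice to compute any $N^{3/2}$ prescribed entries of an $N\times D$ by $D\times N$ product. The same bound holds for multiplying a dense $D\times N$ matrix by an $N\times N$ matrix with at most $N^{3/2}$ nonzero entries.
\end{theorem}

\begin{theorem}\label{thm:arith}
Let $\delta=10^{-6}$ and fix $\eps>0$. Over a field of characteristic zero, after preprocessing that depends only on the support, every instance of size at most $m$ can be solved with $O(m^{4/3-\delta})$ arithmetic operations. If the supports are $N\times N$ with at most $\Delta$ positions in each row and column, and $N\Delta\le m$, then $O(m^{3\omega/(\omega+3)+\eps})$ operations suffice, and hence $O(m^{9/7+\eps})$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:normal} with $c=1/3-2\delta$. Its circuits have $O(m^{4/3-\delta})$ wires. Consider a normal instance, whose profile satisfies $x,y,z\le2/3+2\delta$ and $x+y+z=5/3+2\delta$.

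Suppose that $\min\{x,y,z\}\le1/3+40\delta$. For some $N_0=\Theta(m^{2/3+80\delta})$, two index sets have size at most $N_0$, the third has size at most $\sqrt{N_0}$, and $m\le N_0^{3/2}$. Theorem~\ref{thm:anv} applies, after transposing if $K$ is the short set. The resulting exponent is at most
\[
(2/3+80\delta)(2-266\delta)\le4/3-17\delta.
\]

Otherwise subtract $2\delta$ from each coordinate, and then increase the coordinates, keeping each at most $2/3$, until their sum is $5/3$. The new point $(x',y',z')$ is the convex combination of the three permutations of $(2/3,1/3,2/3)$ with weights $2-3x'$, $2-3y'$ and $2-3z'$. Each weight is at most $1-114\delta$, so two of the weights are at least $57\delta$. We can therefore move total weight $114\delta$ from these two points to their midpoint, which is a permutation of $(1/2,2/3,1/2)$. Theorem~\ref{thm:omega} gives $\omega(1/2,2/3,1/2)\le4/3-7/96$. By subadditivity and convexity,
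\[
\omega(x,y,z)\le\omega(x',y',z')+6\delta\le\frac43-\frac{7}{96}\cdot114\delta+6\delta<\frac43-2\delta.
\]
We compute the full product. Rounding the profile up to multiples of $\delta/10$ leaves finitely many shapes, so the constants are uniform. In both cases the remaining slack absorbs the $O(\log^3m)$ instances.

For the second claim, let $M=\lfloor m^{3/(\omega+3)}\rfloor$. If $N>M$, merge each index set to size $M$, as in Theorem~\ref{thm:uniform}. The dense product costs $O(M^{\omega+\eps})$ operations, and merging and correcting cost $O(m+m^3/M^3)$.
\end{proof}

\end{document}
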